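# Multipermutation Ulam Spheres That Cover the Whole Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ulam spheres of multipermutations are known to depend on their centers. In this paper we ask how small the radius of a sphere can be if it contains every multipermutation. Consider words of length $n=qr$ in which each of $q\ge4$ symbols occurs $r\ge2$ times, and write the least such radius as $n-\rho(q,r)$. We prove that $\rho(q,r)$ has order

$$r\sqrt{\frac{q}{\min\{\log r,\ \sqrt{\log q}\}}}$$

up to a factor $O((\log\log q)^4)$. When $r\le(\log q)^{1/3}$, the estimate holds up to absolute constants. For large $q$ the radius of the space is therefore strictly smaller than its diameter $n-r$, unlike in the permutation case.

## I. Introduction

Codes made of the rearrangements of one sequence go back to Slepian [1]. They returned to prominence with rank modulation for flash memory [2], where information is carried by the relative order of cell charges. A large error in one cell moves one symbol to a distant place, and this led Farnoud, Skachek, and Milenkovic to the Ulam metric [3]. Farnoud and Milenkovic then extended the metric to multipermutations, in which symbols repeat [4].

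Kong and Hagiwara [5] showed that this extension changes the geometry. Left invariance fails, and spheres of equal radius can have different sizes. At radius one, the sorted word has the smallest sphere and, with at least three symbols, the cyclic word has the largest.

This raises a question that is trivial for permutations: *is there a multipermutation that is unusually close to all the others?* Equivalently, what is the least $t$ for which one codeword forms a perfect $t$-error correcting code? In [6] such codes are associated with $t=n-r$, the diameter of the space. Both extremal centers of [5] do need this radius, but other centers do better.

Write the least radius as $n-\rho(q,r)$. The Erdős–Szekeres theorem [7] gives a lower bound of order $\sqrt{qr}$ on $\rho$, and a first moment argument as in [8] gives an upper bound of order $r\sqrt q$. We know of no earlier work on the gap. Related studies concern the closest pair in a family of words [9], [10], [11], or the complexity of finding a center of given permutations [12].

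Put $h=\min\{\log r,\sqrt{\log q}\}$. We show that for all $q\ge4$ and $r\ge2$,

$$c\,r\sqrt{q/h}\ \le\ \rho(q,r)\ \le\ C(\log\log q)^4\,r\sqrt{q/h},$$

with absolute constants $c,C>0$. We remove the factor $(\log\log q)^4$ when $r\le(\log q)^{1/3}$, which includes the usual setting of fixed $r$ and growing length. We have not removed it in general.

Several ideas are borrowed. Our lower bound extends Seidenberg's labeling proof [13] of the Erdős–Szekeres theorem. It replaces labels by rectangles, a known way of viewing the weighted theorem stated in [14]. Using runs of different lengths to keep common subsequences short follows [10], [11]. The distinction in Section VI between spread positions and positions with a kernel is modeled on sunflower arguments [15].

The remaining sections proceed as follows. Section II fixes notation. Section III constructs the centers (Theorem 5). Section IV develops estimates for random words (Lemmas 6–10). Section V applies them to small multiplicities (Theorem 11), and Section VI to all multiplicities (Theorem 16). Section VII concludes.

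## II. Preliminaries and Notation

In this section we define the radius and record elementary bounds. Logarithms are binary and $[n]=\{1,\dots,n\}$. The notation $X\lesssim Y$ means $X\le CY$ for an absolute constant $C$.

Let $\mathcal M(q,r)$ be the set of words of length $n=qr$ containing each symbol of $[q]$ exactly $r$ times. Let $\ell(\mathbf u,\mathbf w)$ be the length of a longest common subsequence. By [5, Lemma 1], the Ulam distance on $\mathcal M(q,r)$ is $n-\ell(\mathbf u,\mathbf w)$.

**Definition.** Put

$$\rho(q,r):=\max_{\mathbf u\in\mathcal M(q,r)}\ \min_{\mathbf w\in\mathcal M(q,r)}\ell(\mathbf u,\mathbf w),$$

with $\rho(0,r)=0$. We call $n-\rho(q,r)$ the **radius** of $\mathcal M(q,r)$.

**Example.** The sorted word $1^r2^r\cdots q^r$ and the cyclic word $(12\cdots q)^r$ both have distance $n-r$ from $q^r\cdots2^r1^r$. For $q=5$ and $r=2$ this distance is $8$. However, $(1,2,3,4,5,5,4,3,2,1)$ is within distance $7$ of every word, since any five distinct symbols contain a monotone subsequence of length three.

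**Lemma 1.** *The function $\rho$ is nondecreasing in each argument. Moreover, $r\le\rho(q,r)\le e\,r\sqrt q$ and $\rho(q,2)\ge\sqrt q$.*

*Proof.* For monotonicity, pad an optimal center. Every word of the larger space has a subsequence in the smaller one.

Any two words share the subsequence $1^r$. For uniformly random $\mathbf w$, the expected number of matchings of length $j$ with a fixed $\mathbf u$ is at most

$$\binom nj^2\frac{r^j}{n(n-1)\cdots(n-j+1)}\le\frac{(nr)^j}{j!^2}.$$

This is less than one when $j>e\,r\sqrt q$. The last claim follows from [7] with $\mathbf u=(1,\dots,q,q,\dots,1)$. ∎

## III. Construction of Central Multipermutations

In this section we prove the lower bound. The center will be a palindrome that passes through the alphabet at many different speeds.

**Definition.** Split an ordering of $[q]$ into consecutive **classes** of $Q$ symbols. Write each class $M$ times in succession, and call the result a **row** of **capacity** $M$. The concatenation of these rows is a **sweep**.

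For instance, $(1,2,1,2,3,4,3,4)$ is a sweep with $Q=M=2$. A row contains every word of length $M$ over its class as a subsequence. The reversal of a sweep is again a sweep.

Let $\mathbf v$ be a concatenation of sweeps. Suppose that $\mathbf u\in\mathcal M(q,r)$ consists of $\mathbf v$, its reversal, and arbitrary padding. Fix $\mathbf w\in\mathcal M(q,r)$.

A *relaxed matching* pairs strictly increasing positions in the sweeps with weakly increasing positions of $\mathbf w$ carrying the same symbols. No position of $\mathbf w$ may be used twice within one sweep. There are at most $r$ sweeps, so a relaxed matching has length at most $\ell(\mathbf u,\mathbf w)+r\le2\ell(\mathbf u,\mathbf w)$.

Fix $\delta\ge0$. Let $D(i,t)$ be $\delta t$ plus the greatest length of a relaxed matching between the first $i$ positions of $\mathbf u$ and the first $t$ positions of $\mathbf w$. Then

$$0\le D(i,t)\le\Lambda:=2\ell(\mathbf u,\mathbf w)+\delta n.$$

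For a row $F$ occupying positions $i+1,\dots,i'$, put $F^-(t)=D(i,t)$ and $F^+(t)=D(i',t)$. Suppose that $F$ has capacity at least $M$ and that the positions $t,\dots,t'$ of $\mathbf w$ carry at least $M$ symbols of its class. Then

$$F^+(t')\ge F^-(t)+M.\tag{1}$$

Indeed, append $M$ such matches. If position $t$ is reused, its previous use was in an earlier sweep, because the classes of one sweep are disjoint.

**Definition.** A pair of rows $(F,\widetilde F)$ **owns** the point $(\xi,\eta)$ if there are $t,t'$ with

$$F^-(t')<\xi\le F^+(t),\qquad \widetilde F^-(t)<\eta\le\widetilde F^+(t').$$

A family of pairs is **nested** if it can be listed so that the first rows move strictly to the right and the second rows move strictly to the left.

**Lemma 2.** *The areas owned by the pairs of a nested family sum to at most $\Lambda^2$.*

*Proof.* All owned points lie in $[0,\Lambda]^2$. Suppose that two pairs own $(\xi,\eta)$, with $F_1$ to the left of $F_2$ and with witnesses $t_i,t_i'$. Then

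$$F_2^-(t_1)\ge F_1^+(t_1)\ge\xi>F_2^-(t_2'),$$

so $t_1>t_2'$. On the other hand,

$$\widetilde F_2^+(t_1)\le\widetilde F_1^-(t_1)<\eta\le\widetilde F_2^+(t_2'),$$

so $t_1<t_2'$, a contradiction. ∎

We now specify $\mathbf v$. Let $q$ be a large power of four and $r$ a large power of two. The word $\mathbf v$ consists of levels $j=0,\dots,m$. Level $j$ has $d_j$ sweeps with class size $Q_j$ and capacity $M_j$. Set $Q_{m+1}=Q_m$.

*Construction I, for $\log r\le\sqrt{\log q}$.* Let $\lambda$ be the power of two in $[\log r,2\log r)$. All sweeps use the same ordering, and

$$2^m=\frac r{32\lambda},\quad Q_j=1,\quad M_j=2^j,\quad d_j=\max\{\lambda,2^{m-j}\},\quad\delta=0.$$

*Construction II, for $\log r>\sqrt{\log q}$.* Let $\lambda$ be the power of two in $[\sqrt{\log q},2\sqrt{\log q})$. The $i$th sweep of every level uses the ordering $\pi_i$ supplied by Lemma 4 below, and

$$m=10\lambda,\quad Q_j=2^{-j}\sqrt q,\quad M_j=\frac{r}{32\lambda}\max\Big\{\frac1\lambda,2^{j-m}\Big\},\quad d_j=\lambda,\quad\delta=\frac1{\lambda\sqrt q}.$$

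In both cases $2\sum_jd_jM_j\le r$, so $\mathbf u$ exists. Also,

$$M_j\le M_{j+1}\le2M_j,\qquad d_{j+1}M_j\ge\frac r{64\lambda},\qquad d_m=\lambda,\qquad M_m=\frac r{32\lambda}.$$

From now on, a sweep of level $j$ means its copy in $\mathbf v$ if $j$ is even, and its mirror image if $j$ is odd.

**Definition.** Let $S$ be a sweep of level $j$ and $p$ a position of $\mathbf w$. In the ordering of $S$, take the class of size $Q_{j+1}$ containing $\mathbf w(p)$. Count the occurrences of this class in $\mathbf w$, starting with $p$. Let $p'$ be the $M_j$th and $p''$ the $(2M_j-1)$th. We call $p$ **slow** for $S$ if $p''$ exists and the row $F$ of $S$ containing $\mathbf w(p)$ satisfies

$$F^-(p'')-F^-(p)\le M_j/2.$$

Suppose that $p$ is slow. Let $\widetilde F$ be any row of capacity at least $M_j$ that contains the counted class. Applying (1) to $F$ on $[p,p']$ and to $\widetilde F$ on $[p',p'']$ shows that

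$$(F,\widetilde F)\text{ owns a square of side }M_j/2\text{ with lower edge at height }\widetilde F^-(p').\tag{2}$$

Let $s_j$ be the average number of slow positions over the sweeps of level $j$. The next lemma shows that a loss of slow positions forces a large area.

**Lemma 3.** $\Lambda^2\ge2^{-14}(s_0-s_m)\,r/\lambda$.

*Proof.* Take sweeps $S,\widetilde S$ of levels $j,j+1$ with the same ordering. Let $Z$ be the set of positions that are slow for $S$ but not for $\widetilde S$.

Within each row $F$ of $S$, choose a class of size $Q_{j+2}$ carrying at least a quarter of that row's positions in $Z$. List these positions as $p_1<\dots<p_b$, and let $\widetilde F$ be the row of $\widetilde S$ containing the class. Write $M=M_{j+1}$ and take the squares (2) of the positions $p_i$ with $i\equiv1\pmod{4M}$.

Consider consecutive choices $p_i,p_{i+4M}$, and put $p=p_{i+2M}$. The interval $[p,p'']$ defined for $\widetilde S$ exists and lies between $p_i'$ and $p_{i+4M}$. Since $p$ is not slow for $\widetilde S$, the function $\widetilde F^-$ increases there by more than $M_j/2$. Thus the squares are disjoint. There are at least $b/(8M_j)$ of them, so the pairs $(F,\widetilde F)$ together own area at least $M_j|Z|/128$.

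Choose the $d_{j+1}$ sweeps of level $j$ with the most slow positions. Pair them with the sweeps of level $j+1$, following their order in $\mathbf v$. The sets $Z$ have total size at least $d_{j+1}(s_j-s_{j+1})$. Hence this step gives area at least $2^{-13}(s_j-s_{j+1})r/\lambda$.

Consecutive levels lie in opposite halves of the palindrome. The pairs from even $j$ therefore form one nested family, and those from odd $j$ form another. Sum over $j$ and apply Lemma 2 to each family. ∎

The orderings in Construction II need a standard expansion property.

**Lemma 4.** *For the parameters of Construction II and large $q$, there are orderings $\pi_1,\dots,\pi_\lambda$ with the following property. Assign to a pair $(a,i)$ the row containing the symbol $a$ in the $i$th sweep of level $m$. If $b\le\sqrt q$, then any set of at least $b\lambda/4$ pairs involving $b$ symbols is assigned at least $b\lambda/8$ different rows.*

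*Proof.* Choose the orderings independently and uniformly, and reveal the rows of the pairs one at a time. Each repeats an earlier row with conditional probability at most $bQ_m/(q-b)\le2^{1-10\lambda}$. A failure needs at least $b\lambda/8$ repetitions. Summing over the symbols, the pairs, and the repetitions bounds the failure probability by

$$\sum_{b\ge1}q^b\,3^{b\lambda}\,2^{(1-10\lambda)b\lambda/8}.$$

This tends to zero because $\lambda^2\ge\log q$. ∎

**Theorem 5.** *For all $q\ge4$ and $r\ge2$, we have $\rho(q,r)\gtrsim r\sqrt{q/h}$.*

*Proof.* Lemma 1 covers bounded $q$ and bounded $r$. It also lets us round $q$ and $r$ down to the required powers. It suffices to prove $\Lambda^2\gtrsim qr^2/\lambda$, since $\delta n\le r\sqrt q/\lambda$ is then of smaller order than $\Lambda$.

In Construction I we have $p''=p$ at level zero, so $s_0=n$. In Construction II we may assume $\Lambda\le r\sqrt q/64$. A class of size $Q_1$ has $r\sqrt q/2$ positions in $\mathbf w$, of which at most $2M_0$ have no $p''$. The other intervals $[p,p'']$ overlap at most $2M_0$ times, so their increments of $F^-$ sum to at most $2M_0\Lambda$. At most $4\Lambda$ of these increments exceed $M_0/2$. Hence $s_0\ge3n/4$.

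If $s_m<n/2$, Lemma 3 finishes the proof. Otherwise, pair each row of level $m$ with its mirror image. These pairs are nested, so it suffices to find $\gtrsim\lambda q$ disjoint squares of side $M_m/2$ owned by them.

In Construction I each row accounts for at most $r$ slow positions. Thus at least $\lambda q/2$ rows have a slow position, and (2) applies to each.

In Construction II, call a position *good* if it is slow for at least $\lambda/4$ sweeps of level $m$. There are at least $n/3$ good positions. Cut $\mathbf w$ into windows of length $r\sqrt q$. In a window with $g$ good positions, choose $\lceil g/r\rceil\le\sqrt q$ of them with distinct symbols. By Lemma 4, at least $g\lambda/(8r)$ rows have a slow position in this window. Altogether there are at least $\lambda q/24$ such combinations of a row and a window.

Every function $F^-$ increases by at least $\delta$ per step. A slow position therefore has $p''-p\le M_m/(2\delta)=r\sqrt q/64$. For the same reason, the squares (2) of one row coming from nonadjacent windows differ in height by more than $M_m/2$. Keeping the better parity of windows for each row gives at least $\lambda q/48$ disjoint squares. ∎

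## IV. Random Words with Short Common Subsequences

We now fix an arbitrary center $\mathbf u$ and prepare to construct a random word far from it. The following reduction allows that word to have the wrong symbol counts.

**Definition.** A random word is **covering** if each symbol occurs in it at least $r$ times with probability at least $1/6$.

**Lemma 6.** *Suppose that every $\mathbf u\in\mathcal M(\bar q,\bar r)$ has a covering word $\mathbf w$ with $\mathbb E\,\ell(\mathbf u,\mathbf w)\le V$. Then for $q\le\bar q$ and $r\le\bar r$,*

$$\rho(q,r)\le12V+\rho(\lfloor11q/12\rfloor,r).$$

*Proof.* Pad a center from $\mathcal M(q,r)$. With probability at least $1/11$, at least $q/12$ of the original symbols occur $r$ or more times in $\mathbf w$. By Markov's inequality, some such outcome has $\ell\le12V$. Keep $r$ copies of each of these symbols. Append a word on the remaining symbols that is farthest from the restriction of the center to them. ∎

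We iterate this lemma until at most $q/\log q$ symbols remain and then use Lemma 1. Our bounds $V$ will decrease geometrically during the iteration, and the remainder is $O(r\sqrt{q/\log q})$. It therefore suffices to construct covering words when $q$ is a large power of $2^{20}$ and $r$ is a power of two. We also assume $r\le q^2$ until the end of Section VI.

Put $\mathcal L=\log q$, let $A$ be the power of two in $[\mathcal L^{10},2\mathcal L^{10})$, and set

$$k=A^{10},\qquad N=q^{1/20}.$$

"With high probability" (w.h.p.) means with failure probability smaller than every fixed power of $1/q$. Such statements may be used simultaneously for polynomially many cases, in particular for all intervals of $[n]$. All quantities below are polynomially bounded, so failures have no effect on our estimates of expectations.

For $X\subseteq[n]$, write $\ell(X,\mathbf w)$ for $\ell(\mathbf u|_X,\mathbf w)$. This is subadditive in $X$. A **chain** is a sequence of disjoint, possibly empty, intervals in increasing order. A matching of $\mathbf u$ with a concatenation of words assigns a chain to those words.

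We use three elementary facts.

- A measure of total mass $z$ on a line can be cut at no more than $z/y$ points so that each remaining gap has mass at most $y$. On a finite set, the gaps can be given mass strictly less than $y$.
- A finite family of intervals has a subfamily with the same union and overlap at most two.
- A sum $Y$ of independent variables in $[0,b]$ satisfies $\mathbb Ee^{Y/b}\le e^{2\mathbb EY/b}$. Hence w.h.p. $Y\le2\mathbb EY+b\mathcal L^2$ (Chernoff's bound).

**Lemma 7.** *Consider independent random functions $\xi$ from the intervals of $[m]$ to $[0,b]$, monotone under inclusion. Suppose that each has an index $g(\xi)\in[G]$, and that $\sum_{g(\xi)=g}\mathbb E\xi(J)\le\alpha|J|$ for all $g$ and $J$. Then w.h.p.*

$$\sum_\xi\xi(J_{g(\xi)})\lesssim b(m+\mathcal L^2)+\alpha(G+m)$$

*for all intervals $J_1,\dots,J_G$ with $\max J_g\le\min J_{g+1}$.*

*Proof.* Split $[G]$ into $m$ consecutive batches of size at most $G/m+1$. There are integers $1=c_0\le\dots\le c_m=m$ such that the intervals of batch $i$ lie in $[c_{i-1},c_i]$. Enlarge them to these ranges. For a fixed sequence $(c_i)$, the resulting sum has independent terms and mean at most $2\alpha(G+m)$. Apply the exponential bound above and sum over the at most $4^m$ sequences. ∎

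**Lemma 8.** *Let $\mu_1,\dots,\mu_G$ be independent copies of a random measure with mean $\nu$. Fix an interval $I$ and $v>0$. W.h.p., every chain in $I$ satisfies*

$$v\cdot\#\{g:\mu_g(I_g)\ge v^2\}\lesssim\sqrt{G\nu(I)}+v\mathcal L^2.$$

*Proof.* Assume $\nu(I)>0$ and put $m=\lceil\sqrt{G\nu(I)}/v\rceil$. Cut $I$ into gaps of $\nu$-mass at most $\nu(I)/m$. At most $m$ intervals of a chain contain a cut point. For the others, apply Lemma 7 to the indicator that some gap in $J$ has $\mu_g$-mass at least $v^2$. By Markov's inequality we may take $\alpha=\min\{1,\nu(I)/(mv^2)\}$. ∎

A weight $\varphi$ on the symbols defines a measure on positions by $\varphi(X)=\sum_{x\in X}\varphi(\mathbf u(x))$.

**Definition.** Let $0\le\varphi\le T$, and let $R$ divide $r$. Put each symbol $a$ into a set $B$ independently with probability $\varphi(a)/T$. Then write $|B|r/R$ runs of length $R$, using independent uniform symbols of $B$. We call this word a **$(\varphi,T,R)$-group**. We write $\beta(X)$ for the number of positions in $X$ whose symbols belong to $B$.

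A binomial variable with integer mean reaches its mean with probability at least $1/2$. So each symbol of $B$ occurs at least $r$ times in the group with probability at least $1/2$.

**Definition.** For a power of two $M\le r$, divide the occurrences of each symbol in $\mathbf u$ into consecutive **clusters** of size $M$. The **hull** $J_M(x)$ is the smallest interval containing the cluster of $x$.

The next lemma says that a group matches poorly when the natural cluster size in $\mathbf u$ differs from $R$.

**Lemma 9.** *Let $\mathbf v$ be a $(\varphi,T,R)$-group, and let $X$ be a fixed subset of an interval $I$. W.h.p. the following hold.*

*(a)* $\ell(X,\mathbf v)\lesssim\sqrt{r\beta(X)}+R\mathcal L^2+r/R$.

*(b) If $M\le R$ and a measure $\omega$ satisfies $\omega(J_M(x))\ge y$ for all $x\in X$, then*

$$\ell(X,\mathbf v)\lesssim\sqrt{r\beta(X)M/R}+M\omega(I)/y+R\mathcal L^2+r/R.$$

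*(c) If $\varphi(J_M(x))\le y$ for all $x\in X$, and $\bar X$ is the union of the $M$-clusters meeting $X$, then*

$$\ell(X,\mathbf v)\lesssim\sqrt{r\beta(\bar X\cap I)R/M}+ry/(MT)+r\mathcal L^2.$$

*Proof.* Condition on $B$ and discard the positions whose symbols lie outside it. Suppose that the rest of $X$ is cut into $m$ consecutive pieces. Let $c_{a,i}$ be the minimum of $R$ and the number of occurrences of $a$ in piece $i$. Assume $c_{a,i}\le b$ and $\sum_ac_{a,i}\le f$.

A run of the symbol $a$ matched within a range $J$ of pieces gains at most $\max_{i\in J}c_{a,i}+b(|J|-1)$. Lemma 7 with $\alpha=\min\{b,f/|B|\}$ gives

$$\ell(X,\mathbf v)\lesssim b(m+\mathcal L^2)+fr/R.\tag{3}$$

For (b), cut $I$ into gaps of $\omega$-mass less than $y$, treating the cut points as separate pieces. No gap contains one of the hulls, so each symbol occurs at most $2M$ times in a piece. Refine into pieces of at most $f=\lceil\sqrt{\beta(X)MR/r}\rceil$ positions, and use (3) with $b=2M$. Part (a) uses only the refinement, with $M=b=R$.

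For (c), the hulls through a given point lie in the union of two of them, which has mass at most $2y$. Their symbols are distinct and have total weight at most $2y/M$. So w.h.p. every point lies in at most $d=O(y/(MT)+\mathcal L^2)$ hulls with symbols in $B$.

At most $c=\beta(\bar X\cap I)/M+2d$ clusters are then relevant. Cut $I$ so that each piece contains at most $j=\lceil\sqrt{Rc/r}\rceil$ left endpoints of their hulls. Each piece has at most $j+d$ symbols. Use (3) with $b=R$, $m\le c/j+1$, and $f=R(j+d)$. ∎

It remains to choose weights adapted to $\mathbf u$. Fix an integer $1\le\lambda\le\sqrt{\mathcal L}/\log k$, and divide $[n]$ into $N^3$ equal intervals called **cells**. A symbol is **heavy** in a cell if it occurs there at least $r/\lambda$ times. Let $H_x$ be the set of cells in which $\mathbf u(x)$ is heavy. For a set $S$ of cells, put $\langle S\rangle=\{x:S\subseteq H_x\}$. Then $|H_x|\le\lambda$, and $|\langle S\rangle|\le\lambda n/N^3$ if $S\ne\varnothing$.

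Let $C_0$ be the set of all cells. Obtain $C_{t+1}$ by keeping each cell of $C_t$ independently with probability $1/k$. Define

$$\varphi_t(x)=k^{t|H_x|}\mathbf 1[H_x\subseteq C_t],\qquad P_t(x,J)=\sum_{y\in J}k^{t|H_x\cap H_y|}.$$

The weight $\varphi_t(x)$ depends only on the symbol at $x$ and has mean one. For $t\le\lambda+2$ it is at most $k^{\lambda(\lambda+2)}=q^{o(1)}$. The terms of $P_t$ with $H_x\cap H_y=\varnothing$ sum to at most $|J|$, so

$$P_t(x,J)\ge2|J|\quad\Longrightarrow\quad P_{t+j}(x,J)\ge\tfrac12k^jP_t(x,J).\tag{4}$$

**Lemma 10.** *Let $1\le t\le\lambda+2$.*

*(a) For fixed $X$, w.h.p. $\varphi_t(X)\le|X|+n/(N\mathcal L)$.*

*(b) For fixed intervals $J(x)$, the positions with $\varphi_t(J(x))>AP_t(x,J(x))$ have expected $\varphi_t$-mass at most $n/A$.*

*(c) The positions $x$ for which some interval $J\ni x$ has $\varphi_t(J)<P_{t-1}(x,J)/A$ have expected $\varphi_t$-mass at most $8n/A$.*

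*Proof.* Changing the membership of one cell in $C_t$ changes $\varphi_t(X)$ by at most $q^{o(1)}n/N^3$. The bounded differences inequality [16] gives (a), with failure probability $\exp(-Nq^{-o(1)})$. Part (b) follows from $\mathbb E[\varphi_t(x)\varphi_t(J)]=P_t(x,J)$.

For (c), call $x\in\langle S\rangle$ *bad for $S$* if some interval $J\ni x$ satisfies

$$\varphi_t(J\cap\langle S\rangle)<\tfrac2A\,k^{(t-1/2)|S|}\,|J\cap\langle S\rangle|.$$

Cover these positions by such intervals with overlap at most two. Their mass is at most $\frac4Ak^{(t-1/2)|S|}|\langle S\rangle|$. It is zero unless $S\subseteq C_t$, which has probability $k^{-t|S|}$. Summing over $S$ gives expected mass at most $\frac{4n}A(1+k^{-1/2})^\lambda\le8n/A$.

If $x$ is bad for no $S$, then every interval $J\ni x$ satisfies

$$P_{t-1}(x,J)\le\sum_{S\subseteq H_x}k^{(t-1)|S|}|J\cap\langle S\rangle|\le\tfrac A2(1+k^{-1/2})^\lambda\varphi_t(J)\le A\varphi_t(J).\qquad∎$$

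## V. The Radius for Small Multiplicities

In this section $r$ is small enough that a symbol can be declared heavy wherever it occurs. One layer of random weights then suffices.

**Theorem 11.** *If $2\le r\le(\log q)^{1/3}$, then $\rho(q,r)=\Theta\big(r\sqrt{q/\log r}\big)$, with absolute implied constants.*

*Proof.* Theorem 5 gives the lower bound. For the upper bound we use Lemma 6, allowing $r\le3\mathcal L^{1/3}$ to account for rounding and iteration.

Take $\lambda=r$. Choose $t$ uniformly from $[r]$, and independently choose $R$ uniformly from the powers of two in $[1,r]$. Let $\mathbf w$ consist of $N$ groups with parameters $(\varphi_t,N,R)$, each using its own independent copy of $\varphi_t$. A symbol is selected by some group with probability at least $1/2$, so $\mathbf w$ is covering.

Let $M(x)$ be the largest power of two $M\le r$ with $P_t(x,J_M(x))\le\sqrt q/A^2$. The value $M=1$ always qualifies. The set $X_M=\{x:M(x)=M\}$ is a union of $M$-clusters.

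Call $x$ *undecided* if $M(x)<r$ and $P_{t-1}(x,J_{2M(x)}(x))<A^2\sqrt q$. This hull then has length less than $A^2\sqrt q$. Apart from $O(N^3A^2\sqrt q)$ positions near cell boundaries, it lies in one cell, and so $P_t$ grows by a factor of at least $k$ at each step. Each hull can therefore make $x$ undecided for at most two values of $t$. The expected number of undecided positions is $O(n\log r/r)=O(n/\log r)$.

Let $I_1,\dots,I_N$ be the chain of an optimal matching. Lemma 10(a) and Chernoff's bound give $\beta_z(X\cap I)\lesssim(|X\cap I|+n/(N\mathcal L))/N$ for each fixed $X$, every group $z$, and every interval $I$. By Cauchy–Schwarz,

$$\sum_z\sqrt{r\beta_z(X\cap I_z)}\lesssim\sqrt{r|X|}+r\sqrt{q/\mathcal L}.\tag{5}$$

We ignore contributions of order $r\sqrt{q/\mathcal L}$, including the terms $O(r\mathcal L^2)$ per group.

Call $x$ *exceptional* for a group if it falls under Lemma 10(b) with $J(x)=J_{M(x)}(x)$, or under Lemma 10(c). Apply Lemma 9(a) to these positions, and then Lemma 8 for the powers of two $1\le v\lesssim\sqrt{n/N}$. They contribute $O\big(r\sqrt q(\mathcal L/\sqrt A+\mathcal L^2/\sqrt N)\big)$, which can be ignored.

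By Lemma 9(a) and (5), the undecided positions contribute $O(r\sqrt{q/\log r})$ in expectation.

Consider the remaining positions of $X_M$. If $M<R$, apply Lemma 9(b) with cluster size $2M$, $\omega=\varphi_t$, and $y=A\sqrt q$. If $M\ge R$, apply Lemma 9(c) with $y=\sqrt q/A$. The terms involving $y$ total $O(r^2\sqrt q/A)$ and can be ignored. Writing $M=2^jR$ and using (5), what remains is

$$O\Big(\sum_j2^{-|j|/2}\sqrt{r|X_{2^jR}|}\Big).$$

Since $\mathbb E|X_{2^jR}|\le n/\log r$ for every $j$, its expectation is $O(r\sqrt{q/\log r})$. ∎

## VI. The Radius for General Multiplicities

For large $r$, a symbol may visit too many cells to be heavy in all of them. In this section we use many more groups, which handles the cells where a symbol is not heavy, together with a second layer of weights.

Assume $k^2\le r\le q^2$, and put

$$\lambda=\lfloor h/\log k\rfloor-1,\qquad\lambda'=\lfloor\log N/\log k\rfloor.$$

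Choose independently and uniformly

$$t\in\{2,\dots,\lambda+1\},\qquad R\in\{r/k,\dots,r/k^\lambda\},\qquad\sigma\in[\lambda'].$$

Set $G=N^2k^\sigma$, $s=n/(NG)$, $T=A^2\sqrt q$, and $\Gamma=T/(NG)$. Note that $k\le R\le r/k$ and $kN^3\le NG\le q^{1/5}$.

The word $\mathbf w$ is built in three stages.

1. It consists of $N$ independent **sections**. Each draws its own $C_t$ and has weight $\varphi=\varphi_t$.
2. Each section consists of $G$ **blocks**. Each block independently draws $C_{t+1}$ from the section's $C_t$ and has weight $\psi=\varphi_{t+1}$.
3. Each block consists of $\Gamma$ independent $(\psi,T,R)$-groups.

Thus $\mathbb E[\psi\mid C_t]=\varphi$ and $\psi\le k^\lambda\varphi$. The number of groups selecting a given symbol has mean one and second moment at most $2+q^{o(1)}/N\le3$. It is positive with probability at least $1/3$, so $\mathbf w$ is covering.

**Definition.** A position $x$ is

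- **spread**, or $(t,\sigma)$-spread, if some interval $I(x)\ni x$ of length at most $s$ has $P_{t+1}(x,I(x))\le2|I(x)|$ (we fix one such interval);
- **anchored** if it is not $(t-2,\sigma-1)$-spread;
- **transitional** if it is neither spread nor anchored;
- **fine** if $P_{t-1}(x,J_{R/A^2}(x))\ge R\sqrt q$;
- **coarse** if $P_{t+1}(x,J_{RA^2}(x))\le R\sqrt q$;
- **critical** if it is neither fine nor coarse, and $P_{t+1}(x,I)>2|I|$ for every interval $I\ni x$ of length at most $R\sqrt q$.

Since $R\sqrt q\le s$, every position is spread, fine, coarse, or critical. Being critical does not depend on $\sigma$.

Divide $[n]$ into intervals $\Omega$ of length $ks$. A nonempty set $S$ of cells is a **kernel** of $\Omega$ if $|\Omega\cap\langle S\rangle|\ge k^{-t|S|}|\Omega|$. If $x\in\Omega$ is anchored, then $H_x$ contains a kernel, since otherwise

$$P_{t-1}(x,\Omega)\le(1+1/k)^\lambda|\Omega|\le2|\Omega|.$$

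Let $p(\Omega)$ be the probability, given $C_t$, that $C_{t+1}$ contains a kernel of $\Omega$.

**Definition.** A position $x\in\Omega$ is **exceptional** for a block if one of the following holds.

1. It is spread and its symbol is heavy in the cell containing $x$.
2. It is spread and $\psi(I(x))>2A|I(x)|$.
3. It is coarse and $\psi(J_{RA^2}(x))>AR\sqrt q$.
4. It is fine and $\varphi(J_{R/A^2}(x))<R\sqrt q/A$.
5. It satisfies $p(\Omega)>A\lambda/k$.

**Lemma 12.** *Each position is critical or transitional with probability $O(1/\lambda)$. The exceptional positions have expected $\psi$-mass $O(n/A)$.*

*Proof.* Suppose that $x$ is critical for $(t,R)$. Let $I=J_{RA^2}(x)$, shortened around $x$ to length $R\sqrt q$ if it is longer. Then $P_{t+1}(x,I)>\max\{R\sqrt q,2|I|\}$. By (4), $x$ is fine for $(t+4j,Rk^j)$ whenever $j\ge1$. The $\lambda^2$ parameter pairs are covered by at most $5\lambda$ progressions of this form, so $x$ is critical with probability at most $5/\lambda$.

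Similarly, a position that is transitional for $(t,\sigma)$ is anchored for $(t+2j,\sigma+j)$ whenever $j\ge1$. It is therefore transitional with probability at most $2/\lambda+1/\lambda'\le3/\lambda$.

For condition 1, fix a cell. Its positions with heavy symbols fill at most a fraction $2/k$ of each relevant $I(x)$. These intervals lie within three cells. Taking a subcover of overlap two and summing over the cells gives at most $12n/k$ positions.

Conditions 2–4 are covered by Lemma 10.

For condition 5, weighting by $\varphi(x)$ is the same as conditioning on $H_x\subseteq C_t$. Under this conditioning, some cell of $H_x$ survives to $C_{t+1}$ with probability at most $\lambda/k$. Some kernel disjoint from $H_x$ survives with probability at most

$$\sum_{\text{kernels }S}k^{-(t+1)|S|}\le\sum_{S\ne\varnothing}k^{-|S|}\frac{|\Omega\cap\langle S\rangle|}{|\Omega|}\le\frac{2\lambda}k.$$

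So $p(\Omega)$ has conditional mean at most $3\lambda/k$, and Markov's inequality applies. ∎

We next estimate one block. Put $U=s/\sqrt q$, so that $NGU=r\sqrt q$, and write $\theta(X)=\sqrt{\psi(X)/s}$.

**Lemma 13.** *Condition on the parameters and on the cell sets of a block $\mathbf b$. Let $X$ be a subset of an interval $I$. W.h.p., $\ell(X,\mathbf b)/U$ is at most $O(1/\mathcal L)$ plus a constant times each applicable quantity below:*

*(a) $\theta(X)$, for any $X$;*

*(b) $\theta(X)/\sqrt\lambda+\theta(X)^2/A^2$, if each symbol occurs at most $r/\lambda$ times in $X$;*

*(c) $\mathcal L\theta(I)/A+\varphi(I)/(As)$, if all positions of $X$ are fine and not exceptional;*

*(d) $\mathcal L\theta(I)/A+A^3$, if all positions of $X$ are coarse and not exceptional.*

*Proof.* Let $(I_j)$ be a chain in $I$ assigned to the groups, and put $Z=\sum_j\beta_j(X\cap I_j)$. This bounds the length of the matching. Suppose that each symbol occurs at most $b\le r$ times in $X$. Cut $X$ into gaps of mass at most $\psi(X)/m$, where $m=\lceil\sqrt{\Gamma\psi(X)/(bT)}\rceil$. Lemma 7, with one function for each pair of a group and a symbol, gives

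$$Z\lesssim\sqrt{b\Gamma\psi(X)/T}+\frac{\psi(X)}T+b\mathcal L^2\lesssim U\Big(\sqrt{b/r}\,\theta(X)+\frac{\theta(X)^2}{A^2}+\frac1{\mathcal L}\Big).$$

This proves (b), and it proves (a) when $\theta(X)\le A^2$.

If $\theta(X)>A^2$, then $Z\lesssim\psi(X)/T$. Since $R\mathcal L^2+r/R\le r/A^2$, Lemma 9(a) and the trivial bound $\beta_j(X\cap I_j)$ show that group $j$ contributes $O\big(\sqrt{r\beta_j(X\cap I_j)}\big)$. The total is $O(\sqrt{r\Gamma Z})=O(U\theta(X))$, completing (a).

W.h.p. $\beta_j(I)\lesssim\psi(I)/T+r\mathcal L^2$. Summing Lemma 8 over the powers of two up to the square root of this bound gives

$$\sum_j\sqrt{r\beta_j(I_j)}\lesssim U\big(\mathcal L\theta(I)+1/\mathcal L\big).\tag{6}$$

For (c), use Lemma 9(b) with $M=R/A^2$, $\omega=\varphi$, and $y=R\sqrt q/A$. Use the trivial bound instead when $\beta_j(I_j)<r/A^2$. Either way, group $j$ contributes $O\big(\sqrt{r\beta_j(I_j)}/A+\varphi(I_j)/(A\sqrt q)\big)$.

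For (d), Lemma 9(c) with $M=RA^2$ and $y=AR\sqrt q$ gives $O\big(\sqrt{r\beta_j(I_j)}/A+r\mathcal L^2\big)$ per group. Both claims now follow from (6) and $r\Gamma=A^2U$. ∎

Summing Lemma 8 over all sizes $v$ would cost too much for the critical positions. The next lemma avoids most of that cost, and it is the main reason for choosing $\sigma$ at random.

**Lemma 14.** *Let $\mu$ be a random measure on $[n]$ with mean $\nu$, where $\mu\le k^\lambda\nu$ and $\nu([n])\le q^4$. For each power of two $a\ge1$ there is a measure $\nu_a$, depending only on $a$ and the law of $\mu$, with the following properties.*

*(a) For $G$ independent copies $\mu_g$, w.h.p. every chain in any interval $I$ satisfies*

$$\sum_g\sqrt{\mu_g(I_g)}\lesssim G\sqrt a\,\log k+\nu_a(I)/\sqrt a.\tag{7}$$

*(b) Along any geometric progression of $\lambda'$ values of $a$ with ratio $k$, the average of $\nu_a([n])$ is $O(\nu([n])\log^3k)$.*

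*Proof.* Replace each position $x$ by a real interval of length $\nu(x)$, and distribute $\mu(x)$ uniformly over it. Thus $\nu$ becomes length on an initial segment of the half-line. Divide lengths and masses by $a$, so that for (a) we may assume $a=1$.

For each power of two $1\le v\le k^\lambda$, call the dyadic intervals of length $A^2v$ the *$v$-windows*. Let $\gamma_v(x)$ be the $\mu$-density of the $v$-window containing $x$. Put

$$\gamma_v'=\gamma_v\mathbf 1[v/8\le\gamma_v\le Av],\qquad e_v=\mathbb E\gamma'_v\le1,\qquad\eta_v=1+\sum_{v'\ge v}e_{v'}.$$

These functions are constant on $v$-windows.

Terms with $\sqrt{\mu_g(I_g)}\le\max\{1,|I_g|\}$ total at most $G+|I|$. Since $\mu_g(I_g)\le k^\lambda|I_g|$, every other term lies in $[v,2v)$ for one of our values $v$. Assign it to the first applicable case below, with densities taken for $\mu_g$.

*Case I: $I_g$ is not inside a $v$-window of density at most $Av$.* At most $|I|/(A^2v)+1$ intervals cross a window boundary. A window has density above $Av$ with probability at most $1/(Av)$. By Lemma 7, the number of terms for this $v$ is $O((|I|+G)/(Av)+\mathcal L^2)$. Over all $v$ they total $O(|I|+G)$.

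*Case II: $|I_g|\ge v/\eta_v$.* These terms total at most $2\int_I\eta_1$.

*Case III: $\gamma_v\ge v^2/(8|I_g|)$.* Since Case II fails, $v\le8\gamma'_v/\eta_v$. Choose weakly increasing points $x_g\in I$, with $x_g\in I_g$ whenever $I_g$ is nonempty. The indices with $x_g$ in a given window are consecutive. Apply Chernoff's bound to $\gamma_v'/\eta_v\le Av$ for every window and every range of indices. The terms of this case total at most a constant times

$$\sum_g\sum_v\frac{e_v(x_g)}{\eta_v(x_g)}+\sum_v\Big(\frac{|I|}{A^2v}+2\Big)Av\mathcal L^2\lesssim G\log k+|I|.$$

Here we used $\sum_ve_v/\eta_v\le\ln\eta_1\lesssim\log k$.

*Case IV: all remaining terms.* Let $\kappa$ be the least power of two with $\kappa\ge\max\{\gamma_v,v/8\}$. Then $v/8\le\kappa\le Av$ and $|I_g|<v^2/(4\kappa)$. Some dyadic interval of length $v^2/(4\kappa)$ contains at least half the mass of $I_g$, and so has density at least $2\kappa$.

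Let $\mu^{v,\kappa}$ be the restriction of $\mu$ to those dyadic intervals of this length that have density at least $2\kappa$ and lie in a $v$-window of density at most $\kappa$. We have shown that $\mu_g^{v,\kappa}(I_g)\ge v^2/2$. The number of pairs $(v,\kappa)$ is $\Delta=O(\lambda\log^2k)$. By Lemma 8, one pair contributes

$$O\big(G/\Delta+\Delta\,\mathbb E\mu^{v,\kappa}(I)+v\mathcal L^2\big).$$

This proves (a) with $\nu_a=\eta_1\,d\nu+\Delta\sum_{v,\kappa}\mathbb E\mu^{v,\kappa}$, returned to the original units.

For (b), write $\|\mu\|$ for total mass. Observe that $\int\gamma'_v=\mu\{\gamma'_v>0\}$. If $v'\le v/A^2$ and both $\gamma'_v$ and $\gamma'_{v'}$ are positive at a point, then $\gamma_{v'}\le8\gamma_v/A$ there. Such points have mass at most $8\|\mu\|/A$. Outside these $O(\mathcal L^2)$ sets, only $O(\log k)$ of the $O(\mathcal L)$ functions $\gamma_v'$ are positive at any point. Hence $\int\eta_1\,d\nu\lesssim\|\nu\|\log k$.

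Finally, in the original units define

$$\Phi_\kappa(y)=\sum_{J\text{ dyadic},\ |J|=y}\max\{\mu(J)-\kappa y,\,0\}.$$

This is nonincreasing in $y$ and lies in $[0,\|\mu\|]$. A window of density at most $\kappa$ contributes zero, while an interval of density at least $2\kappa$ contributes at least half its mass. Therefore

$$\|\mu^{v,\kappa}\|\le2\Big(\Phi_\kappa\big(av^2/(4\kappa)\big)-\Phi_\kappa(aA^2v)\Big).$$

The two arguments have ratio at most $4A^3<k$. Along the progression, these bounds consequently sum to at most $2\|\mu\|$. The second part of $\nu_a$ thus has average mass at most $2\Delta^2\|\nu\|/\lambda'$. This is $O(\|\nu\|\log^3k)$, because $\lambda\le\sqrt{\mathcal L}/\log k$. ∎

We can now sum over the whole word. Write $\operatorname{avg}$ for the average over its $NG$ blocks.

**Lemma 15.** *Let the sets $X_g$ be obtained by a common rule from the parameters and the cell sets $C_t,C_{t+1}$ of block $g$. Put $\varepsilon=\mathbb E\psi(X_g)/n$. For a chain $(I_g)$, let $\theta_g=\theta(X_g\cap I_g)$, computed in block $g$. With maxima taken over all chains:*

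*(a)* $\mathbb E\max\operatorname{avg}\theta_g\lesssim\mathcal L^2\sqrt\varepsilon+1/\mathcal L$;

*(b)* $\mathbb E\max\operatorname{avg}\min\{\theta_g,k\}\lesssim\sqrt\varepsilon\log^2k+1/\mathcal L$;

*(c) if $X_g$ depends only on $t$ and $R$, then* $\mathbb E\max\operatorname{avg}\theta_g\lesssim\sqrt\varepsilon\log^3k+1/\mathcal L$.

*Proof.* Fix the parameters and divide all masses and lengths by $s$. By Lemma 10(a), every section satisfies $\varphi(I)\le|I|+G$ for all intervals $I$. Hence $\operatorname{avg}\varphi(I_g)\le2$, and we may discard the terms with $\theta_g\le\varphi(I_g)/\mathcal L$. The others satisfy $\theta_g\le\mathcal Lk^\lambda=q^{o(1)}$.

Condition on the set $C_t$ of one section, and let $\nu\le\varphi$ be the mean of $\psi|_{X_g}$. Let $F$ be the section's remaining contribution to the sum, and let $I$ be the interval spanned by its part of the chain. Fix a power of two $a\in[1/k,k^2]$. Terms below $\sqrt a$ total at most $G\sqrt a$. Applying Lemma 8 to the $O(\mathcal L)$ larger sizes gives

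$$F\lesssim G\sqrt a+\mathcal L^2\nu(I)/\sqrt a.\tag{8}$$

In each part of the lemma, $F$ is therefore bounded by the right side of (7) for a suitable measure $\nu_a$ determined by $C_t$:

- In (a), take $\nu_a=\mathcal L^2\nu$.
- In (b), only $O(\log k)$ sizes occur, so take $\nu_a=\nu\log k$.
- In (c), use Lemma 14 with parameter $as$ in the original units.

We now sum over the sections. Those with $F\le G/\mathcal L$ contribute at most $1/\mathcal L$ to the average. If $F>kG$, then (8) with $a=k$ gives $F\lesssim\mathcal L^2|I|/\sqrt k$. Such sections also contribute $O(1/\mathcal L)$.

Each other section has $vG\le F<2vG$ for one of $O(\log k)$ powers of two $v$. Choose $a$ of order $v^2/\log^2k$, small enough that the first term of (7) accounts for at most half of $F$. Then $\nu_a(I)\gtrsim v^2G/\log k$.

The measures $\nu_a$ of the $N$ sections are independent and identically distributed. By Lemma 8, the sections with this $v$ contribute to the average at most a constant times

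$$\sqrt{\varepsilon_a\log k}+v\mathcal L^2/N,\qquad\text{where }\varepsilon_a=\mathbb E\|\nu_a\|/(NG).$$

Averaged over the parameters, $\varepsilon_a$ is $O(\varepsilon\mathcal L^2)$ in (a) and $O(\varepsilon\log k)$ in (b). In (c) it is $O(\varepsilon\log^3k)$ by Lemma 14(b). Indeed, $as$ runs through a progression of ratio $k$ as $\sigma$ varies, while the laws of the weights and the set $X_g$ stay fixed. Sum over $v$ and use the concavity of the square root. ∎

**Theorem 16.** *For all $q\ge4$ and $r\ge2$, with $h=\min\{\log r,\sqrt{\log q}\}$,*

$$r\sqrt{q/h}\ \lesssim\ \rho(q,r)\ \lesssim\ (\log\log q)^4\,r\sqrt{q/h}.$$

*Proof.* The lower bound is Theorem 5. If $q$ is bounded or $\log r\le300\log\log q$, the upper bound follows from Lemma 1. Otherwise $r\ge k^2$, and by Lemma 6 it suffices to show that

$$\mathbb E\,\ell(\mathbf u,\mathbf w)\lesssim r\sqrt q\,\log^3k/\sqrt\lambda.\tag{9}$$

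Indeed, $\log k$ has order $\log\log q$, and $\lambda$ has order $h/\log k$.

First let $r\le q^2$. Let $(I_g)$ be the chain assigned to the blocks by an optimal matching. We divide each $I_g$ into six kinds of positions, assigning each position to the first kind that applies. Contributions are expectations in units of $r\sqrt q$, so they are averages of the bounds in Lemma 13. The terms $\mathcal L\theta(I_g)/A$ and $\varphi(I_g)/(As)$ contribute $O(1/\mathcal L)$ by Lemmas 15(a) and 10(a). We omit all terms of this order.

*Exceptional positions.* Lemmas 12, 13(a), and 15(a) give $O(\mathcal L^2/\sqrt A)$.

*Critical positions.* Lemmas 12, 13(a), and 15(c) give $O(\log^3k/\sqrt\lambda)$.

*Fine positions.* Lemma 13(c) contains only omitted terms.

*Spread positions.* Cover them by their intervals $I(x)$ with overlap at most two. This gives $\theta_g^2\le4A(|I_g|/s+2)$, so $\operatorname{avg}\theta_g^2\lesssim A$. At most a fraction $1/k$ of the intervals $I_g$ cross a cell boundary. By Lemma 13(a) and Cauchy–Schwarz, these contribute $O(\sqrt{A/k})$. Lemma 13(b) applies to the others, since spread positions with heavy symbols were exceptional. Using $\theta_g\le\min\{\theta_g,k\}+\theta_g^2/k$ and Lemma 15(b), they contribute $O(\log^2k/\sqrt\lambda)$.

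*Coarse transitional positions.* Since $A^3\le k$, the smaller of the bounds in Lemma 13(a) and (d) leaves at most $\min\{\theta_g,k\}$. Lemmas 12 and 15(b) give $O(\log^2k/\sqrt\lambda)$.

*Coarse anchored positions.* Such a position can be matched only if $C_{t+1}$ contains a kernel of its interval $\Omega$. Given $C_t$, this has probability at most $A\lambda/k$. Apply Lemma 7 to these events in a section spanning an interval $I$. At most $O(|I|/(ks)+\mathcal L^2+GA\lambda/k)$ of its blocks have such a match. Over all sections, this is a fraction $O(A\lambda/k)$ of the blocks. Lemma 13(d) gives $O(A^4\lambda/k)$.

These six estimates prove (9).

Finally, suppose $r>q^2$, and put $f=r/q^2$. Form $\mathbf u'$ by keeping every $f$th occurrence of each symbol of $\mathbf u$. Construct $\mathbf w'$ for $\mathbf u'$, and repeat each of its symbols $f$ times to obtain a covering word $\mathbf w$. The value of $h$ is unchanged.

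A run of $\mathbf w$ matched to $j$ positions spans at least $\lfloor j/f\rfloor$ kept occurrences of its symbol. The expected number of runs is at most $qk^\lambda\le q^2$. Hence

$$\mathbb E\,\ell(\mathbf u,\mathbf w)\le f\,\mathbb E\,\ell(\mathbf u',\mathbf w')+r,$$

and (9) holds again. ∎

## VII. Conclusion

This paper estimated the least radius at which one multipermutation Ulam sphere contains the whole space. For $q\ge4$ and $r\ge2$, the difference between the length and this radius was found up to a factor $O((\log\log q)^4)$. For $r\le(\log q)^{1/3}$ it was found up to constants.

In particular, for large $q$ and every $r\ge2$, perfect codes with one codeword exist at radii below $n-r$. At those radii the cyclic center, which has the largest sphere of radius one, no longer has the largest sphere.

It remains open whether the factor $(\log\log q)^4$ can be removed. Our bounds also leave the leading constants undetermined, and for fixed $q$ they say only that $\rho(q,r)=\Theta(r)$.
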